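# THE EXACT PRICE OF NON-MONOTONICITY IN ONLINE DR-SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine what a query-efficient learner must pay for non-monotonicity when maximizing DR-submodular rewards of arbitrary sign over a down-closed convex set. The *drawdown* of a comparator is the largest loss caused by increasing its coordinates. A learner can collect $\beta$ times the comparator's gain minus $\delta$ times its drawdown if and only if $\beta\le\beta_*(\delta)$. Here $\beta_*$ equals $2\sqrt\delta-\delta$, then $(1+\delta)/2$, then $1-1/e$, with breakpoints $1/9$ and $1-2/e$. One gradient query and one projection per round attain the whole frontier with dimension-free regret $O(DB\sqrt T)$. Any better pair requires exponentially many queries. In particular, one algorithm earns $4/9$ on nonnegative rounds and $5/9$ on nonnegative monotone rounds without being told which is which, and neither number can increase unless the other decreases. With feasible queries we obtain the Pareto-optimal pair $(0.4156\ldots,0.5843\ldots)$. Offline, we find the exact approximation ratio for every relative drawdown.

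## 1 INTRODUCTION

A DR-submodular function has partial derivatives that decrease as its argument grows. Over down-closed convex sets, the best efficient approximation coefficient for nonnegative monotone functions is $1-1/e$. For nonnegative non-monotone functions, Lu et al. (2026) obtained $1/e$ online. Anonymous (2026) raised this to $0.4013$ with one feasible gradient query per round; see also Aggarwal & Lu (2026a). With unrestricted queries, the coefficient has since reached $4/9$ (Aggarwal & Lu, 2026b) and $2\sqrt3-3$ (Aggarwal & Du, 2026). Each of these guarantees gives every round the same coefficient, however close to monotone that round is.

**Why going beyond $1/e$ has a price.** Two features of Anonymous (2026) suggest a finer question. First, its improvement costs something on easy rounds. For $f(z)=z$ on $[0,1]$, its state rises to $1$, where its action has mean below $0.569$. The older algorithm earns $1-1/e>0.632$ there. Second, its endpoint-retaining inequality

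$$F(b)+F(0)-\tfrac94F(r)\le\langle g,b-a\rangle$$

sets total weight $2$ against weight $9/4$. Nonnegativity discards the missing quarter. If that quarter could be kept at points above the comparator, no sign assumption would be needed, and monotone rounds would receive extra credit.

We therefore ask for the best guarantee that pays for non-monotonicity only as it occurs. Define the drawdown and the benchmark

$$\Delta_f(o)=f(o)-\min_{o\le y\le\mathbf 1}f(y),\qquad \Phi_{\beta,\delta}(f,o)=f(0)+\beta\,[f(o)-f(0)]-\delta\,\Delta_f(o).\tag{1}$$

We prove that a query-efficient learner can compete with $\max_o\sum_t\Phi_{\beta,\delta}(f_t,o)$ exactly when $\beta$ is at most

$$\beta_*(\delta)=\begin{cases}2\sqrt\delta-\delta,&0\le\delta\le1/9,\\ (1+\delta)/2,&1/9\le\delta\le1-2/e,\\ 1-1/e,&\delta\ge1-2/e.\end{cases}\tag{2}$$

Offline, suppose that increasing a feasible point loses at most $\rho$ times the optimal gain. The best approximation ratio for the gain is then

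$$R(\rho)=\begin{cases}1-1/e-(1-2/e)\rho,&0\le\rho\le1/2,\\ (5-\rho)/9,&1/2\le\rho\le2,\\ 1/(1+\rho),&\rho\ge2.\end{cases}\tag{3}$$

The first piece is the guarantee of measured continuous greedy, which is therefore optimal on a whole interval. On the last piece the hard instances are unconstrained, so down-closed constraints cause no further loss. The middle piece comes from a single inequality, which restores the missing quarter.

**Technical novelty: keeping the missing quarter above the comparator.** The points discarded by a coordinate-chain argument need not dominate the comparator. We run the chain argument in a smaller box $[Y,V]$ and then lift its comparator and its top corner above $o$. The segment from $0$ to $Y$ pays for the first lift. Averaging along that segment leaves a gradient term at $V$, which pays for the second. The resulting drawdown charge depends only on the mean of the lifted points, so it can be checked one coordinate at a time.

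**Contributions.**

1. Theorem 3.5 gives an explicit first-order comparison at every point of (2). Its queries lie in twice the feasible set. They are feasible when $\delta\ge\delta_F:=(2e-3)/(2e+9)=0.1687\ldots$.
2. Theorem 5.1 implements it with one, possibly stochastic, gradient per round and regret $O(DB\sqrt T)$.
3. Theorem 6.1 gives the matching lower bound. Its corollaries treat unlabeled mixtures of monotone and non-monotone rewards, and partially monotone functions under a matroid constraint.

**Relation to prior techniques.** The exponential path comes from Feldman et al. (2011) and Lu et al. (2026). The box lemma is a form of double greedy (Buchbinder et al., 2015). The reduction to linear optimization follows Pedramfar & Aggarwal (2024), and the lower bound uses the symmetry-gap method of Vondrák (2013). Appendix A gives further credits.

Table 1: Coefficients for nonnegative rewards. The last two rows are special cases of guarantees for rewards of any sign. A pair with sum one is Pareto optimal.

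| Reference | General rounds | Monotone rounds | Queries |
|---|---|---|---|
| Lu et al. (2026) | $1/e$ | $1-1/e$ (Proposition 3.4) | feasible |
| Anonymous (2026) | $0.4013$ | below $0.569$ | feasible |
| Aggarwal & Du (2026) | $0.4641$ | no separate bound stated | whole cube |
| This work, $\delta=\delta_F$ | $6/(9+2e)>0.4156$ | $(3+2e)/(9+2e)>0.5843$ | feasible |
| This work, $\delta=1/9$ | $4/9$ | $5/9$ | twice the feasible set |

## 2 PROBLEM AND FEEDBACK MODEL

Let $\mathcal K\subseteq[0,1]^d$ be compact, convex and down-closed, with diameter $D>0$ and Euclidean projection $\Pi_{\mathcal K}$. Products, quotients and scalar functions of vectors act coordinatewise. Write $o\oplus L=o+L(\mathbf 1-o)$.

A reward is a continuously differentiable $f:[0,1]^d\to\mathbb R$ such that $y\le y'$ implies $\nabla f(y)\ge\nabla f(y')$. It may take negative values. Integrating along a segment gives

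$$a\le y\le y'\le b\quad\Longrightarrow\quad\langle\nabla f(b),y'-y\rangle\le f(y')-f(y)\le\langle\nabla f(a),y'-y\rangle.\tag{4}$$

In round $t$ the adversary fixes $f_t$, the learner plays $p_t\in\mathcal K$, and the learner then queries one gradient. An oblivious adversary fixes all rewards in advance. An adaptive adversary may use earlier rounds, but not the current random draws. Define

$$\mathrm{Reg}_{\beta,\delta}(T)=\mathbb E\max_{o\in\mathcal K}\sum_{t=1}^T\big[\Phi_{\beta,\delta}(f_t,o)-f_t(p_t)\big].$$

Adding a constant to a reward does not change this regret.

Our query region is $\mathcal K$ if $\delta\ge\delta_F$, and $2\mathcal K\cap[0,1]^d$ otherwise. We assume $\|\nabla f_t\|_2\le B$ there, with $B>0$. The response may be random. Given everything fixed before the call, it must be unbiased with second moment at most $B^2$.

Lower bounds hold against stronger learners. Call $(\beta,\delta)\in[0,\infty)^2$ *attainable* if, for some $c>0$, a learner with $\mathrm{poly}(d,T)$ exact value and gradient queries anywhere in the cube has regret at most $\mathrm{poly}(d,B)\,T^{1-c}$. This is required for every $\mathcal K$ and every oblivious sequence with gradient norms at most $B$ on the cube.

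## 3 A COMPARATOR-UNIFORM COMPARISON ALONG THE FRONTIER

Fix a state $x\in[0,1]^d$. A *union comparison* at $x$ consists of a random action $p\in[0,x]$, a finite nonnegative measure $\nu$ on the cube, and a field $G(f,x)$ such that

$$f(0)+\int\big[f(o\oplus L)-f(0)\big]\,\nu(dL)-\mathbb Ef(p)\le\langle G(f,x),o-x\rangle\tag{5}$$

for every reward $f$ and every $o\in[0,1]^d$. Neither $p$ nor $\nu$ may depend on $f$ or $o$. The *mass* of the comparison is $\int d\nu$, and its *moment* is the vector $\int L\,\nu(dL)$. A mixture of union comparisons is again one, and masses and moments mix linearly.

### 3.1 FROM MOMENTS TO DRAWDOWN

**Lemma 3.1.** *A union comparison with mass $\beta$ and moment at most $\delta\mathbf 1$ satisfies*

$$\Phi_{\beta,\delta}(f,o)-\mathbb Ef(p)\le\langle G(f,x),o-x\rangle.$$

*Proof sketch.* Bound $L\mapsto f(o\oplus L)$ below by its greedy affine minorant, ordering the coordinates by their moments. Summation by parts leaves only values above $o$. Appendix B has the complete proof. □

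### 3.2 A BOX COMPARISON LIFTED ABOVE THE COMPARATOR

For $q\in(0,1/3]$, set

$$u=\frac{1-q}{2q}\ge1,\qquad v=\frac1{4u},\qquad\Lambda=1+u+v=\frac1{2q(1-q)},\qquad\theta=\frac{x+v\mathbf 1}{\Lambda}.$$

Thus $u/\Lambda=(1-q)^2$ and $v/\Lambda=q^2$. For cube points $Y\le V$, define

$$h=Y+(V-Y)\theta,\qquad A=\int_0^1\nabla f(Y+s(h-Y))\,ds,\qquad C=\int_0^1\nabla f(V-s(V-h))\,ds,$$

and $g=(V-Y)[(\mathbf 1-\theta)A+\theta C]$.

**Lemma 3.2.** *For every $o\in[0,1]^d$,*

$$f\big(Vo+Y(\mathbf 1-o)\big)+uf(Y)+vf(V)-\Lambda f(h)\le\langle g,o-x\rangle.$$

*Proof sketch.* Move both corners of the box to $h$ along straight lines, and compare the derivatives of the moving comparator with those at the corners. The remainder is a nonpositive multiple of $(x_i-1/2)^2$ in each coordinate. See Appendix C.1. □

Call $V$ a *ceiling* for $x$ if each coordinate satisfies either $V_i=x_i$, or $V_i=1$ and $x_i>1/2$. Given a ceiling, put

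$$Y=\frac{x(\mathbf 1-V)}u,\qquad r=v\,x(\mathbf 1-V)(2x-\mathbf 1)_+,\qquad S=V+(\mathbf 1-V)\frac{x(\mathbf 1-2x)_+}{\mathbf 1-x}.\tag{6}$$

The last quotient is zero when $x_i\ge1/2$. With $h$ and $g$ taken from the box $[Y,V]$, define

$$p=h+\frac r\Lambda,\qquad G=\frac1\Lambda\Big[g+(\mathbf 1-V)\int_0^1\nabla f(sY)\,ds+\Big(v(\mathbf 1-S)+\frac Y2\Big)\nabla f(V)\Big].\tag{7}$$

**Proposition 3.3 (Lifted comparison).** *We have $0\le p\le x$, all gradients in (7) are taken in $[0,V]$, and*

$$\frac1\Lambda\Big[uf(0)+\int_0^1f(o\oplus sY)\,ds+vf(o\oplus S)\Big]-f(p)\le\langle G,o-x\rangle.\tag{8}$$

*This is a union comparison with mass $2q-q^2$ and moment at most*

$$q^2\big[\mathbf 1+(\mathbf 1-V)(2x-\mathbf 1)_+\big].\tag{9}$$

*Proof sketch.* In the first term of Lemma 3.2, lower $Y$ to $sY$ and raise $V$ to $\mathbf 1$. The raising cost combines with $u[f(Y)-f(0)]$ into a term linear in $o-x$. The lowering step, the lift from $V$ to $o\oplus S$, and the shift from $h$ to $p$ all use $\nabla f(V)$. Their total coefficient vanishes at $o=x$ by (6). Appendix C.2 gives the complete proof. □

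At $q=1/3$, the three weights inside the bracket of (8) are $1$, $1$ and $1/4$, and $\Lambda=9/4$.

### 3.3 MIXING WITH THE EXPONENTIAL PATH

The second ingredient is the comparison of Lu et al. (2026), with its union values kept. Let $a_s=\mathbf 1-e^{-sx}$.

**Proposition 3.4 (Exponential comparison).** *The action $a_1$ and the field $\int_0^1e^{s-1}e^{-sx}\nabla f(a_s)\,ds$ give a union comparison with mass $1-1/e$ and moment at most*

$$(1-2/e)\mathbf 1-\frac{\mathbf 1-x}{2e}.\tag{10}$$

*All its gradients are taken in $[0,x]$.*

Appendix C.3 gives the proof. The slack in (10) can absorb the excess in (9) caused by the feasible ceiling $V=x$.

**Theorem 3.5 (Frontier comparison).** *For every $\delta\ge0$ and $x\in[0,1]^d$, there are a random action $p(x)\in[0,x]$, independent of $f$, and a field $G(f,x)$ such that*

$$\Phi_{\beta_*(\delta),\delta}(f,o)-\mathbb Ef(p(x))\le\langle G(f,x),o-x\rangle\tag{11}$$

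*for all rewards $f$ and all $o\in[0,1]^d$. The field uses gradients only at points below $2x$, and only at points below $x$ if $\delta\ge\delta_F$.*

*Proof.* By Lemma 3.1, it suffices to match the mass and bound the moment. Let $V^+$ be the ceiling that equals $1$ wherever $x_i>1/2$. Then $V^+\le2x$, and (9) equals $q^2\mathbf 1$ for this ceiling.

For $\delta=0$, take $p=0$, $\nu=0$ and $G=0$. For $0<\delta\le1/9$, use Proposition 3.3 with $q=\sqrt\delta$ and $V=V^+$. For $\delta\ge1-2/e$, use Proposition 3.4.

In the remaining range, write $\delta=\lambda(1-2/e)+(1-\lambda)/9$. Give weight $\lambda$ to Proposition 3.4 and weight $1-\lambda$ to Proposition 3.3 with $q=1/3$. The mass is

$$\lambda(1-1/e)+\tfrac59(1-\lambda)=\frac{1+\delta}2.$$

With $V=V^+$, the moment is at most $\delta\mathbf 1$. With $V=x$, it is at most

$$\delta\mathbf 1+\Big(\frac{1-\lambda}9-\frac\lambda{2e}\Big)(\mathbf 1-x).$$

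The scalar in parentheses is nonpositive exactly when $\lambda\ge2e/(2e+9)$, that is, when $\delta\ge\delta_F$. Use $V=x$ in that case and $V=V^+$ otherwise. □

## 4 THE ONE-QUERY ONLINE ALGORITHM

Each field above has the form $G(f,x)=\mathbb E[\omega\,\nabla f(z)]$, where the law of $(z,\omega)$ does not depend on $f$. To sample it, choose a comparison with its mixture probability and draw $s$ uniformly from $[0,1]$. For the exponential comparison, return $(a_s,e^{s-1}e^{-sx})$. For the lifted comparison, choose one of the following rows uniformly.

| $z$ | $\Lambda\omega/4$ |
|---|---|
| $Y+s(h-Y)$ | $(V-Y)(\mathbf 1-\theta)$ |
| $V-s(V-h)$ | $(V-Y)\theta$ |
| $sY$ | $\mathbf 1-V$ |
| $V$ | $v(\mathbf 1-S)+Y/2$ |

Every entry in the second column lies in $[0,1]^d$, and $\Lambda\ge2$. Hence $0\le\omega\le2\cdot\mathbf 1$. For $\delta=0$, take $z=\omega=0$.

**Algorithm 1.** Set $x_1=0$ and $\eta=D/(2B\sqrt T)$. For $t=1,\dots,T$:

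1. Play $p_t$ drawn from the law of $p(x_t)$.
2. Independently sample $(z_t,\omega_t)$ at $x_t$, and obtain the gradient response $\xi_t$ at $z_t$.
3. Set $\widehat G_t=\omega_t\xi_t$ and $x_{t+1}=\Pi_{\mathcal K}(x_t+\eta\widehat G_t)$.

All coordinates move together along our paths, so the estimator uses the entire response. This avoids the factor $\sqrt d$ that coordinate sampling causes in Anonymous (2026).

## 5 ONLINE REGRET FROM THE FRONTIER COMPARISON

**Theorem 5.1.** *For every $\delta\ge0$ and $T\ge1$, Algorithm 1 satisfies*

$$\mathrm{Reg}_{\beta_*(\delta),\delta}(T)\le2DB\sqrt T$$

*against oblivious adversaries. Against adaptive adversaries, the bound is $4DB\sqrt T$.*

*Proof sketch.* Sum (11) and apply the projected-ascent inequality to $\widehat G_t$. The estimation error has mean zero against a fixed comparator. Against a random comparator, it is bounded by the norm of a martingale. Appendix D has the complete proof. □

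## 6 OPTIMALITY AND OFFLINE SPECIALIZATION

For one objective, write $\mathrm{OPT}=\max_{\mathcal K}f-f(0)$ and $\Delta_{\mathcal K}(f)=\max_{o\in\mathcal K}\Delta_f(o)$.

**Theorem 6.1.** *Fix $\rho\ge0$ and $\varepsilon>0$. For some $c>0$ and infinitely many $d$, there are a partition-matroid polytope $\mathcal K$ and a finite family of smooth rewards with*

$$f(0)=0,\qquad\tfrac12\le\mathrm{OPT}\le2,\qquad\Delta_{\mathcal K}(f)\le\rho\,\mathrm{OPT},\qquad\|\nabla f\|_2=O_{\rho,\varepsilon}(1),$$

*for which the following holds. If a randomized algorithm makes at most $e^{cd}$ value and gradient queries and returns $X\in\mathcal K$, then $\mathbb Ef(X)\le(R(\rho)+\varepsilon)\,\mathrm{OPT}$ for some member $f$. For $\rho\le1/2$, the rewards are nonnegative.*

*Proof sketch.* Three symmetric instances have drawdown and symmetric value approaching $(0,1-1/e)$, $(1/2,1/2)$ and $(\rho,1/(1+\rho))$. Weighted sums on disjoint coordinates give the two segments in (3). Appendix E has the complete proof. □

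**Corollary 6.2 (Exact frontier and offline ratio).** *A pair $(\beta,\delta)$ is attainable if and only if $\beta\le\beta_*(\delta)$. If $\Delta_{\mathcal K}(f)\le\rho\,\mathrm{OPT}$, then $\lceil4D^2B^2/\varepsilon^2\rceil$ gradient queries and projections give $X\in\mathcal K$ with*

$$\mathbb Ef(X)-f(0)\ge R(\rho)\,\mathrm{OPT}-\varepsilon.$$

*The coefficient $R(\rho)$ is optimal.*

*Proof.* For the offline claim, run Algorithm 1 on a constant sequence and return a uniformly chosen action. In the three ranges of (3), take $\delta=1-2/e$, $1/9$ and $(1+\rho)^{-2}$, respectively. Each choice gives $\beta_*(\delta)-\rho\delta=R(\rho)$. Theorem 6.1 gives optimality.

Theorem 5.1 attains $(\beta_*(\delta),\delta)$. For smaller $\beta$, play its action with probability $\beta/\beta_*(\delta)$, and play $0$ otherwise.

Conversely, run a learner attaining $(\beta,\delta)$ on the instances of Theorem 6.1 for a sufficiently large polynomial number of rounds. This gives $\beta-\rho\delta\le R(\rho)$ for every $\rho$. The choices $\rho=0$ and $\rho=1/2$ yield the last two pieces of (2). For $0<\delta\le1/9$, the choice $\rho=\delta^{-1/2}-1$ yields the first. For $\delta=0$, let $\rho\to\infty$. □

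Every nonnegative $f$ with $f(0)=0$ has $\Delta_{\mathcal K}(f)\le\mathrm{OPT}$, and $R(1)=4/9$. Thus $4/9$ is exactly what this consequence of nonnegativity can deliver. Any larger coefficient must use nonnegativity in another way.

**Corollary 6.3 (Unlabeled monotone parts).** *Suppose $f_t=n_t+m_t$, where both parts are nonnegative, $m_t$ is nondecreasing, and the decomposition is unknown. For each $\alpha\in[1/e,4/9]$, Algorithm 1 with $\delta=1-2\alpha$ competes with*

$$\max_{o\in\mathcal K}\sum_t\big[\alpha\,n_t(o)+(1-\alpha)\,m_t(o)\big]$$

*within the regret of Theorem 5.1. Its queries are feasible if $\alpha\le6/(9+2e)$. No two nonnegative coefficients with sum above one are attainable, even when each round has only one nonzero part.*

**Corollary 6.4 (Partial monotonicity).** *Let $f$ be a nonnegative submodular set function with $f(J)\ge\mu f(I)$ whenever $I\subseteq J$. Under a matroid constraint, there is a randomized polynomial-time algorithm with ratio $(4+\mu)/9-\varepsilon$.*

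Appendix F proves both corollaries. For $1/4\le\mu<1/2$, the coefficient $(4+\mu)/9$ exceeds the $\mu(1-1/e)+(1-\mu)/e$ of Mualem & Feldman (2022). It also exceeds the bound $0.4705$ on what is possible for general nonnegative functions (Aggarwal & Lu, 2026b).

## 7 CONCLUSION

The trade-off between gain and drawdown over down-closed sets is the three-piece curve (2), and one gradient per round attains all of it. For nonnegative rewards, each unit gained beyond $1/e$ costs exactly one unit on monotone rounds, at least up to $4/9$. We do not know whether feasible queries attain the frontier for $0<\delta<\delta_F$. Our results also leave open the value of the single best coefficient for nonnegative rewards, which lies between $0.4641$ and $0.4705$.

## A ADDITIONAL RELATED WORK

**Thresholds and partial monotonicity.** Chen et al. (2026) characterize the best coefficient for nonnegative functions by a variational problem whose value is unknown. Mualem & Feldman (2022) study the multiplicative condition in Corollary 6.4. Their analysis of measured continuous greedy gives the first expression in (3), with $\rho=1-\mu$. Their condition is stronger than bounded drawdown, so Theorem 6.1 does not settle their class.

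**Coordinatewise comparisons.** Without constraints, double greedy gives the weights $(1-q)^2$, $2q(1-q)$ and $q^2$ to $f(0)$, $f(o)$ and $f(\mathbf 1)$ (Qi, 2022; Buchbinder & Feldman, 2024). Lemma 3.2 is a straight-line, first-order form of that bound, close to the chain inequalities of Anonymous (2026) and Aggarwal & Lu (2026b). The new step is Proposition 3.3, which keeps these weights with an action below $x$. The minorant in Lemma 3.1 is classical (Lovász, 1983), and Aggarwal & Du (2026) use its continuous form.

**Hard instances.** The three ingredients in Appendix E are known. They are the coverage instance in Vondrák (2013), the edge of Feige et al. (2011) as reweighted by Mualem & Feldman (2022), and a family of directed edges like that in Feldman & Kuhnle (2026). Qi (2022) proves the sum-one barrier for a submodular function plus a nonnegative linear function. We show that these obstructions and their sums determine the entire frontier.

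**Announced round types.** If each round is announced as monotone or general, the two types can use different fields. The pair $(\alpha_0,1-\alpha_0)$ with $\alpha_0=2\sqrt3-3$ then follows from Aggarwal & Du (2026). Their action dominates $\mathbf 1-\alpha_0^x$, so Appendix C.3, stopped at time $\ln(1/\alpha_0)$, handles the monotone rounds. This argument covers neither unknown decompositions nor signed rewards.

## B COMPLETE PROOF OF THE MOMENT LEMMA

Put $E(L)=f(o\oplus L)$. Its gradient $(\mathbf 1-o)\nabla f(o\oplus L)$ is antitone, and $E(L)-E(0)\ge-\Delta_f(o)$ for every $L$.

Let $M=\int L\,\nu(dL)$. Relabel the coordinates so that $M_1\ge\dots\ge M_d$, and set $M_{d+1}=0$. Define $c_i=E(\mathbf 1_{[i]})-E(\mathbf 1_{[i-1]})$. Let $L^{(i)}$ agree with $L$ in its first $i$ coordinates and vanish elsewhere. Antitonicity, followed by concavity in coordinate $i$, gives

$$E(L^{(i)})-E(L^{(i-1)})\ge E(\mathbf 1_{[i-1]}+L_ie_i)-E(\mathbf 1_{[i-1]})\ge L_ic_i.$$

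Sum over $i$ and integrate:

$$\int[E(L)-E(0)]\,\nu(dL)\ge\sum_iM_ic_i=\sum_i(M_i-M_{i+1})\big[E(\mathbf 1_{[i]})-E(0)\big]\ge-M_1\Delta_f(o).$$

Since $M_1\le\delta$ and $E(0)=f(o)$, the integral in (5) is at least $\beta[f(o)-f(0)]-\delta\Delta_f(o)$. □

## C COMPLETE PROOFS OF THE COMPARISONS

Fix $o$ and write $H(U,L)=f(Uo+L(\mathbf 1-o))$. Then $H(y,y)=f(y)$ and $H(\mathbf 1,L)=f(o\oplus L)$.

### C.1 Proof of Lemma 3.2

Let $W=V-Y$, $L_s=Y+sW\theta$ and $U_s=V-sW(\mathbf 1-\theta)$. The point $U_so+L_s(\mathbf 1-o)$ lies between $L_s$ and $U_s$. Therefore

$$-\frac d{ds}H(U_s,L_s)\le\langle\nabla f(L_s),W(\mathbf 1-\theta)o\rangle-\langle\nabla f(U_s),W\theta(\mathbf 1-o)\rangle.$$

Integrate, use $L_1=U_1=h$, and center the right side at $o=x$:

$$H(V,Y)-f(h)\le\langle g,o-x\rangle+\langle A,W(\mathbf 1-\theta)x\rangle-\langle C,W\theta(\mathbf 1-x)\rangle.\tag{12}$$

We also have

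$$f(Y)-f(h)=-\langle A,W\theta\rangle,\qquad f(V)-f(h)=\langle C,W(\mathbf 1-\theta)\rangle.\tag{13}$$

The definition of $\theta$ and the identity $uv=1/4$ give

$$u\theta_i-(1-\theta_i)x_i=v(1-\theta_i)-\theta_i(1-x_i)=\frac{(x_i-1/2)^2}{\Lambda}=:\kappa_i\ge0.$$

Add $u$ and $v$ times the two identities in (13) to (12):

$$H(V,Y)+uf(Y)+vf(V)-\Lambda f(h)\le\langle g,o-x\rangle-\langle A-C,W\kappa\rangle.$$

The last inner product is nonnegative because $A\ge\nabla f(h)\ge C$. □

### C.2 Proof of Proposition 3.3

**Feasibility.** By (6), $0\le Y\le x\le V\le S\le\mathbf 1$ and $r\ge0$. Thus $0\le h\le p$, and every gradient in (7) is taken in $[0,V]$. Using $uY=x(\mathbf 1-V)$, we get

$$\Lambda p=x+(\mathbf 1-x)Y+vV+r.$$

If $V_i=1$ and $x_i>1/2$, then $\Lambda p_i=x_i+v\le\Lambda x_i$, since $v\le1/4<ux_i$. If $V_i=x_i$, then

$$\Lambda p_i=x_i\Big[1+v+\frac{1-x_i}u\Big(1-x_i+\frac{(2x_i-1)_+}4\Big)\Big]\le x_i\Big[1+v+\frac1u\Big]\le\Lambda x_i.$$

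Hence $p\le x\le V$.

**The inequality.** Let $Q=\int_0^1\nabla f(sY)\,ds$. Two applications of (4) give

$$H(V,sY)\le H(V,Y)-(1-s)\langle\nabla f(V),Y(\mathbf 1-o)\rangle,$$

$$H(\mathbf 1,sY)\le H(V,sY)+\langle\nabla f(sY),(\mathbf 1-V)o\rangle.$$

In the first line both evaluation points are below $V$. In the second, both are above $sY$. Adding and integrating yields

$$\int_0^1f(o\oplus sY)\,ds\le H(V,Y)-\tfrac12\langle\nabla f(V),Y(\mathbf 1-o)\rangle+\langle Q,(\mathbf 1-V)o\rangle.\tag{14}$$

Integration along the segment from $0$ to $Y$ gives

$$uf(0)=uf(Y)-\langle Q,(\mathbf 1-V)x\rangle.\tag{15}$$

Since $V\le o\oplus S$ and $h\le p\le V$, (4) also gives

$$vf(o\oplus S)\le vf(V)+v\langle\nabla f(V),(\mathbf 1-V)o+(S-V)(\mathbf 1-o)\rangle,\tag{16}$$

$$-\Lambda f(p)\le-\Lambda f(h)-\langle\nabla f(V),r\rangle.\tag{17}$$

Add (14)–(17) and apply Lemma 3.2. Then $\Lambda$ times the left side of (8) is at most

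$$\langle g+(\mathbf 1-V)Q,\,o-x\rangle+\langle\nabla f(V),w(o)\rangle,$$

where

$$w(o)=v(\mathbf 1-V)o+\big[v(S-V)-Y/2\big](\mathbf 1-o)-r.$$

Since $Y/2=2v\,x(\mathbf 1-V)$, the definitions in (6) give

$$w(x)=v\,x(\mathbf 1-V)\big[\mathbf 1+(\mathbf 1-2x)_+-2(\mathbf 1-x)-(2x-\mathbf 1)_+\big]=0.$$

The map $w$ is coordinatewise affine, so $w(o)=[v(\mathbf 1-S)+Y/2](o-x)$. This proves (8).

**Mass and moment.** The measure $\nu$ spreads mass $1/\Lambda$ uniformly over the points $sY$ and puts mass $v/\Lambda$ at $S$. Its total mass is $1-u/\Lambda=2q-q^2$, so (8) has the form (5). Its moment is

$$\frac{Y/2+vS}{\Lambda}=q^2\Big[V+(\mathbf 1-V)\Big(2x+\frac{x(\mathbf 1-2x)_+}{\mathbf 1-x}\Big)\Big].$$

For $x_i\le1/2$, the factor multiplying $1-V_i$ equals $1-(1-2x_i)^2/(1-x_i)\le1$. For $x_i>1/2$, it equals $1+(2x_i-1)$. This proves (9). □

### C.3 Proof of Proposition 3.4

We have $0\le a_s\le x$ and $\dot a_s=xe^{-sx}$. By (4),

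$$f(o\oplus a_s)\le f(a_s)+\langle\nabla f(a_s),e^{-sx}o\rangle=f(a_s)+\frac d{ds}f(a_s)+\langle e^{-sx}\nabla f(a_s),o-x\rangle.$$

Multiply by $e^{s-1}$ and integrate. With $G$ the stated field,

$$e^{-1}f(0)+\int_0^1e^{s-1}f(o\oplus a_s)\,ds-f(a_1)\le\langle G,o-x\rangle.$$

This is (5) with mass $1-1/e$. Coordinate $i$ of its moment is

$$1-\frac1e-\frac1e\int_0^1e^{s(1-x_i)}\,ds\le1-\frac2e-\frac{1-x_i}{2e}.\qquad\square$$

## D COMPLETE PROOF OF THE REGRET BOUND

We use projected ascent (Zinkevich, 2003) and the martingale argument of Anonymous (2026). Let $\mathcal H_t$ contain the past and $f_t$, before the draws of round $t$. Put $G_t=G(f_t,x_t)$ and $\epsilon_t=G_t-\widehat G_t$. Section 4 gives

$$\mathbb E[\epsilon_t\mid\mathcal H_t]=0,\qquad\mathbb E\|\epsilon_t\|_2^2\le\mathbb E\|\widehat G_t\|_2^2\le4B^2.$$

For $o\in\mathcal K$, nonexpansiveness of projection gives

$$\|x_{t+1}-o\|_2^2\le\|x_t-o\|_2^2-2\eta\langle\widehat G_t,o-x_t\rangle+\eta^2\|\widehat G_t\|_2^2.$$

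Telescope and apply (11). On every sample path and for every $o\in\mathcal K$,

$$\sum_t\big(\Phi_{\beta_*(\delta),\delta}(f_t,o)-\mathbb E[f_t(p_t)\mid\mathcal H_t]\big)\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\|\widehat G_t\|_2^2+\sum_t\langle\epsilon_t,o-x_t\rangle.$$

The differences $f_t(p_t)-\mathbb E[f_t(p_t)\mid\mathcal H_t]$ are bounded, have mean zero, and do not involve $o$. They therefore do not affect the regret. The first two terms on the right have total expectation at most $2DB\sqrt T$, and $\mathbb E\langle\epsilon_t,x_t\rangle=0$.

For an oblivious adversary, the best comparator is fixed, so $\mathbb E\langle\epsilon_t,o\rangle=0$ as well. For an adaptive adversary, $\|o\|_2\le D$ and orthogonality of martingale differences give

$$\mathbb E\max_{o\in\mathcal K}\Big\langle\sum_t\epsilon_t,o\Big\rangle\le D\Big(\sum_t\mathbb E\|\epsilon_t\|_2^2\Big)^{1/2}\le2DB\sqrt T.\qquad\square$$

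## E COMPLETE PROOF OF THE LOWER BOUND

### E.1 Hiding a symmetric instance

We give the construction of Vondrák (2013) in a form that covers signed functions, gradient queries and drawdown.

Let $F$ be a DR-submodular polynomial on $[0,1]^k$ with $F(0)=0$, invariant under a group $\Gamma$ of coordinate permutations. Let $\mathcal K_0$ be the cube with a unit budget imposed on each of several disjoint $\Gamma$-invariant blocks. Write $\bar z$ for the average of $z$ over $\Gamma$, and define $\mathrm{sym}(F)=\max_{z\in\mathcal K_0}F(\bar z)$.

For $N\ge1$ and $\gamma\in\Gamma^N$, set

$$\zeta_\gamma(y)=\frac1N\sum_{j=1}^N\gamma_jy^j,\qquad y=(y^1,\dots,y^N)\in[0,1]^{kN}.$$

The set $\mathcal K=\zeta_\gamma^{-1}(\mathcal K_0)$ is a partition-matroid polytope that does not depend on $\gamma$. The map $\zeta_\gamma$ preserves order and sends $\mathcal K$ onto $\mathcal K_0$. Composition with it therefore preserves DR-submodularity and the optimum, and does not increase the maximum drawdown.

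**Lemma E.1.** *For every $\epsilon>0$, there are $c>0$ and a smooth DR-submodular $\widehat F$, with $\widehat F(0)=0$ and $\|\widehat F-F\|_\infty\le\epsilon$, such that the following holds for large $N$. If $\gamma$ is uniform and an algorithm returns $X\in\mathcal K$ after at most $e^{cN}$ value and gradient queries to $f_\gamma=\widehat F\circ\zeta_\gamma$, then*

$$\mathbb Ef_\gamma(X)\le\mathrm{sym}(F)+2\epsilon.$$

*If $F$ is nondecreasing, so is $\widehat F$. If $F\ge m$ for a $\Gamma$-invariant linear function $m$, then $\widehat F\ge m$.*

*Proof.* Put $\bar F(z)=F(\bar z)$, which is DR-submodular, and $\varrho=\|z-\bar z\|_2$. At symmetric points, invariance implies that $F$ and $\bar F$ have equal values and gradients. Hence $F-\bar F=O(\varrho^2)$ and $\nabla(F-\bar F)=O(\varrho)$. Implicit constants may depend on $F$ and $k$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $a>0$, set $\phi(z)=\chi(a\ln(\varrho/a))$, with $\phi=1$ at $\varrho=0$. Then $\phi=1$ for $\varrho\le\tau:=ae^{-1/a}$, and $\phi=0$ for $\varrho\ge a$. Also $\nabla\phi=O(a/\varrho)$ and $\nabla^2\phi=O(a/\varrho^2)$. With $\sigma=\sum_iz_i$, define

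$$\widehat F=(1-\phi)F+\phi\bar F+C_0a(3k\sigma-\sigma^2).$$

The terms containing derivatives of $\phi$ contribute $O(a)$ to each entry of the gradient and Hessian. The last summand is nonnegative, has partial derivatives at least $C_0a$, and has every Hessian entry equal to $-2C_0a$. A large constant $C_0$ therefore makes $\widehat F$ DR-submodular and preserves monotonicity. An invariant linear minorant is preserved because $m(\bar z)=m(z)$. Small $a$ gives $\|\widehat F-F\|_\infty\le\epsilon$. Finally, $\widehat F(z)=\widehat F(\bar z)$ whenever $\varrho<\tau$.

For fixed $y$, the symmetrization of $\zeta_\gamma(y)$ equals its expectation $\bar\zeta(y)$, which does not depend on $\gamma$. Hoeffding's inequality gives

$$\Pr\big[\|\zeta_\gamma(y)-\bar\zeta(y)\|_2\ge\tau\big]\le2k\,e^{-2N\tau^2/k}.$$

Outside this event, $f_\gamma$ and $f_*=\widehat F\circ\bar\zeta$ agree near $y$, so their values and gradients agree at $y$.

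Run the algorithm on $f_*$. Its queries and output are independent of $\gamma$. For $c=\tau^2/k$, a union bound shows that, with probability $1-o(1)$, the two functions agree near all these points. The run on $f_\gamma$ with the same random bits is then identical, and $f_\gamma(X)=f_*(X)\le\mathrm{sym}(F)+\epsilon$. Boundedness of $\widehat F$ completes the proof. □

### E.2 Proof of Theorem 6.1

Consider the following three multilinear DR-submodular functions. In the first two, impose $\sum_{j=1}^{\ell}z_j\le1$ and let the group permute the indices $j$. Here $o(1)$ refers to $\ell\to\infty$.

1. $F_1(z)=1-\prod_j(1-z_j)$ has optimum $1$, zero drawdown, and symmetric value $1-(1-1/\ell)^\ell=1-1/e+o(1)$.

2. $F_2(z,w)=\frac12\sum_jz_j(1-w_j)+\frac1{2\ell}\sum_jw_j$ is at most $1$ on feasible points. It equals $1-1/(2\ell)$ at $(e_1,\mathbf 1-e_1)$. Its first summand is nonnegative everywhere and at most $1/2$ on feasible points, and its second is nondecreasing. Thus its maximum drawdown is at most $1/2$. At a feasible symmetric point, its value is at most $\frac12(1-w_1)+\frac12w_1=\frac12$.

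3. $F_{3,\rho}(z)=z_1+z_2-(1+\rho)z_1z_2$ is taken on $[0,1]^2$, with the swap symmetry. Its optimum is $1$, and its symmetric value is $1/(1+\rho)$. It is a nondecreasing function minus $\rho z_1z_2$, so its drawdown is at most $\rho$.

Using disjoint coordinates, product constraints and product groups, set

$$F^{(\rho)}=\begin{cases}(1-2\rho)F_1+2\rho F_2,&0\le\rho\le1/2,\\[2pt] \frac{4-2\rho}3F_2+\frac{2\rho-1}3F_{3,2},&1/2\le\rho\le2,\\[2pt] F_{3,\rho},&\rho\ge2.\end{cases}$$

Optima, symmetric values and maximum drawdowns add over disjoint coordinates. Hence $F^{(\rho)}$ has optimum $1-o(1)$, maximum drawdown at most $\rho$, and symmetric value at most $R(\rho)+o(1)$.

For $\rho>0$, choose $\rho'<\rho$ with $R(\rho')<R(\rho)+\varepsilon/2$, and apply Lemma E.1 to $F^{(\rho')}$. The resulting rewards have optimum within $\epsilon+o(1)$ of $1$, and maximum drawdown at most $\rho'+2\epsilon$. Their gradient norms are bounded independently of $N$. Taking $\ell$ large and then $\epsilon$ small proves the required bounds. For $\rho=0$, apply the lemma to $F_1$; monotonicity is preserved, so the drawdown remains zero. For $\rho\le1/2$, nonnegativity follows from the minorant $m=0$. □

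## F PROOFS OF THE REMAINING COROLLARIES

**Proof of Corollary 6.3.** For $\delta=1-2\alpha$, we have $\beta_*(\delta)=1-\alpha$. Since $f_t(y)\ge m_t(o)$ whenever $y\ge o$,

$$\Phi_{1-\alpha,\delta}(f_t,o)=\alpha f_t(0)+\alpha f_t(o)+(1-2\alpha)\min_{y\ge o}f_t(y)\ge\alpha\,n_t(o)+(1-\alpha)\,m_t(o).$$

Theorem 5.1 gives the guarantee. The condition $\delta\ge\delta_F$ is equivalent to $\alpha\le6/(9+2e)$.

For the converse, apply Lemma E.1 to $F_2$, and let $m$ be the lift of its linear summand. This function is nondecreasing and independent of $\gamma$. The difference $n=f_\gamma-m$ is nonnegative and DR-submodular. Draw each round's reward independently and uniformly from $\{2n,2m\}$.

The action precedes the current draw, so its expected reward is $\mathbb Ef_\gamma(p_t)$. Each query can be simulated by one query to $f_\gamma$. Over polynomially many rounds, the average expected reward is therefore at most $1/2+2\epsilon$. At a preimage of $(e_1,\mathbf 1-e_1)$, we have $n\ge1/2-\epsilon$ and $m=1/2-1/(2\ell)$. Letting $\epsilon\to0$ and $\ell\to\infty$ shows that the two coefficients sum to at most one. □

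**Proof of Corollary 6.4.** Delete the loops of the matroid, and let $I^*$ be an optimal independent set. Submodularity and nonnegativity bound every marginal in absolute value by $(d+1)f(I^*)$. The largest absolute marginal occurs at the empty set or at the complement of a singleton, so it can be computed.

Run Algorithm 1 with $\delta=1/9$ on the multilinear extension $F$ over the matroid polytope. Projection onto this polytope takes polynomial time. The marginals at an independently sampled set give unbiased gradients, with $B\le\sqrt d\,(d+1)f(I^*)$. Moreover, $F(y)\ge\mu f(I^*)$ whenever $y\ge\mathbf 1_{I^*}$. After $\mathrm{poly}(d,1/\varepsilon)$ rounds, a uniformly chosen action $X$ therefore satisfies

$$\mathbb EF(X)\ge\Big(\frac{4+\mu}9-\varepsilon\Big)f(I^*).$$

For every point $X$ of a matroid polytope, extended pipage rounding returns in polynomial time a random independent set of expected value at least $F(X)$ (Vondrák, 2013, arXiv version, Lemma B.3). Applying it proves the claim. □
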